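# Asymptotically Optimal Scalar Quantizer Design for Many Descriptions

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper finds the distortion of globally optimal fixed-rate multiple description scalar quantizers when a uniformly random set of $k$ out of $M$ descriptions is received and $M$ is large. The source has a continuous, positive density on an interval and a finite seventh absolute moment. For one-bit descriptions, as $k\to\infty$ with $M/k^2\to\infty$, the optimal squared error is $(C+o(1))2^{-2k/3}$. The constant $C$ is given by convex programs whose variables are codecell probabilities and a positive semidefinite kernel. In the same limit, solutions of these programs yield codes within any factor $1+\epsilon$ of the global optimum. For $R$-bit descriptions, fixed $k\ge2$, and $M\ge64k2^R$, the optimal error is $2^{-R\lceil2k/3\rceil}$ up to a factor $O(R^2)$. By contrast, it has order $2^{-2kR}$ when $M\le2^R+1$.**

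## I. Introduction

A multiple description scalar quantizer represents one source sample by $M$ indices, any subset of which may reach the decoder. For a conventional quantizer, the Panter–Dite formula [1] gives the asymptotically optimal distortion and shows how to place the codecells that achieve it. This work derives such a formula for quantizers with many descriptions, of which a random set of $k$ arrives. The model describes, for example, a reader who contacts $k$ nodes of a large storage network.

Prior work on multiple description scalar quantizer design either searches for a code or imposes a structure on it. Among search methods, iterative descent [2] finds local optima, and shortest path algorithms [3] find the best code with convex codecells. Effros [4] gives a globally optimal algorithm for finite alphabets. Its run time is polynomial in the alphabet size, but the degree of the polynomial is $2^{MR}$ for $M$ descriptions of $R$ bits each. Example 1 of [4] shows that non-convex codecells can be far better than convex ones when $M$ is large. That is also where the algorithm is least usable, and it leaves open how well the best code performs.

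Structured designs [5], [6] allow many descriptions. Their optimality guarantees concern the index assignment for a prescribed central quantizer. Boufounos [7] obtains exponentially decaying error from randomized one-bit quantizers with non-convex codecells, but does not determine the best possible error.

The closest converse results concern the transmission of one real number across a noisy channel. Burnashev [8] finds the optimal squared-error exponent for the white Gaussian channel. Merhav [9] bounds the exponent for discrete memoryless channels, and his bounds meet in the very noisy limit. In both cases the exponent is two thirds of the cutoff rate. It is achieved by a quantizer followed by a channel code, an architecture also studied in [10]. The factor $2/3$ below has the same origin. Those results concern exponents for long transmissions. They give neither the leading constant nor the behavior for a fixed number of received descriptions.

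This paper gives both, with no restriction on the codecells, the index assignment, or the decoder. For the sources defined in Section II, the results are as follows.

1. For fixed $k\ge2$ and $M\ge64k2^R$, the optimal distortion is $2^{-R\lceil2k/3\rceil}$ up to a factor $O(R^2)$ (Theorem 1). In particular, three received descriptions give the same high-resolution exponent as one.
2. For $R=1$, $k\to\infty$, and $M/k^2\to\infty$, the optimal distortion is $(C(p)+o(1))2^{-2k/3}$. Convex programming gives $C(p)$ and codes that approach it (Theorem 3).

The second result rests on an observation about one-bit descriptions. At leading order, an arbitrary code can be summarized by a scalar function and a positive semidefinite kernel. Section III extracts this pair from a code, and Section IV builds a code from any such pair.

## II. Preliminaries

Throughout, the source $X$ has a density $p$ that is continuous and positive on an interval $\mathcal X$ and zero elsewhere, and $E|X|^7<\infty$. The interval may be unbounded. Uniform, Gaussian, and Laplacian sources all qualify.

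### A. Multiple Description Scalar Quantizers

Let $R\ge1$ be an integer and let $K=2^R$. A code has measurable encoders
$$\alpha_m:\mathbb R\to\{0,\dots,K-1\},\qquad m=1,\dots,M.$$
The received set $S$ is uniform on the $k$-element subsets of $\{1,\dots,M\}$ and independent of $X$. The decoder forms a reproduction $\hat X$ from $S$ and $\alpha_S(X)=(\alpha_m(X):m\in S)$. The level sets of $\alpha_S$ are its *codecells*. The distortion is $D=E(X-\hat X)^2$, and $D^\star(M,k,R)$ is its infimum over all encoders and decoders.

Points *collide* if they lie in the same codecell of $\alpha_S$. Let $g(x,y)$ and $g(x,y,z)$ be the probabilities that two and three given points collide. Let $a(x,y)$ be the fraction of the $M$ descriptions on which $x$ and $y$ agree. Then
$$g(x,y)=\prod_{i=0}^{k-1}\frac{(Ma-i)_+}{M-i},\qquad (a-k/M)_+^k\le g(x,y)\le a^k. \tag{1}$$

### B. The Design Functional

Divide a compact interval $H\subseteq\mathcal X$ into $L$ equal *bins* $H_1,\dots,H_L$. A *design pair* consists of positive numbers $w_1,\dots,w_L$ and a positive semidefinite $L\times L$ matrix $\Psi$. Write $w(x)=w_i$ and $\psi(x,y)=\Psi_{ij}$ for $x\in H_i$ and $y\in H_j$, and define
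$$J_H(w,\Psi)=\int_H\frac{w(x)^2}{12p(x)}\,dx+\frac12\iint_{H^2}\frac{(x-y)^2e^{\psi(x,y)}}{w(x)+w(y)}\,p(x)p(y)\,dx\,dy. \tag{2}$$
The first term will measure granular error. The second will measure the error caused by collisions of distant points.

For each $L$, minimizing (2) is a finite-dimensional convex program, since $\exp(\Psi_{ij}-\ln(w_i+w_j))$ is jointly convex. The program does not involve $k$ or $M$. Let
$$C_H=\inf_{L,w,\Psi}J_H(w,\Psi),\qquad C(p)=\sup_HC_H.$$

## III. Codecell Collisions

Conditioning on $X\in H$ multiplies $C_H$ by $1/\Pr(X\in H)$, as rescaling $w$ shows. It multiplies the distortion of any code by at most the same factor. It therefore suffices to prove the lower bounds for a source supported on $H$. After an affine change of variable, $H=[0,1]$.

In the proofs of these bounds, $\mu$ is the law of this source, and $\bar p$ is the maximum of its density. Integrals without a displayed measure are taken with respect to $\mu$ in each variable, and $u=|x-y|$.

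### A. Collisions Limit the Resolution at Every Rate

When $M\le K+1$, an extended Reed–Solomon code lets any $k$ descriptions identify one of $K^k$ quantizer cells. No code does better, so $D^\star$ has order $K^{-2k}$. The following theorem shows that the exponent falls once $M$ is a sufficiently large multiple of $K$.

*Theorem 1:* There are constants $c_1,c_2>0$, depending only on $p$, such that for all $R\ge1$, $k\ge2$, and $M\ge64kK$,
$$\frac{c_1e^{-64k^2K/M}}{k^2R^{2\chi}}\,K^{-\lceil2k/3\rceil}\le D^\star(M,k,R)\le c_2K^{-\lceil2k/3\rceil}.$$
Here $\chi=1$ if $3$ divides $k$, and $\chi=0$ otherwise.

*Proof:* The upper bound is a standard random linear coding argument. Let $r=\lceil k/3\rceil$. By Pierce's lemma [11, Section 6], a source with a finite moment of order greater than two has $N$-level quantizers with distortion $O(N^{-2})$. Take $N=K^r$ and label the cells by $\mathbb F_K^r$. Let each description be an independent, uniformly chosen linear functional of the label.

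The $k$ received functionals determine the label unless they all vanish on some line through the origin. This has probability at most
$$\frac{K^r-1}{K-1}K^{-k}\le2K^{r-1-k}.$$
On this event, which is independent of $X$, reproduce $EX$. Some choice of functionals then has distortion
$$O(K^{-2r}+K^{r-1-k})=O(K^{-\lceil2k/3\rceil}).$$

The lower bound first reveals some descriptions and then tests two remaining candidates, as in the straight-line bound of [12]. Let $n$ be the integer nearest $k/3$, so that $1\le n<k$. Let $T$ be a uniform $n$-element subset of $S$. Draw $Y$ from $\mu$ conditioned on the codecell of $\alpha_T$ that contains $X$. The law of $(S,X,Y)$ is symmetric in $X$ and $Y$, and colliding points have the same reproduction. Hence
$$D\ge\tfrac14E\left[(X-Y)^2;\ \alpha_S(X)=\alpha_S(Y)\right]. \tag{3}$$

Define $v(x,y)=\mu\{z:|z-x|\le|y-x|\}$. Then $v\le2\bar pu$. For each $x$, $v(x,\cdot)$ is uniformly distributed on $[0,1]$ under $\mu$. Set
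$$v_0=\frac{K^{-n}}{16},\qquad\gamma=\frac{2n}{k-n},\qquad I=\int_{v_0}^1v^{-\gamma}dv,\qquad\omega(v)=\frac12+\frac{v^{-\gamma}1\{v>v_0\}}{2I}.$$
The function $\omega$ integrates to one over $[0,1]$.

Let $\mathcal E$ be the event that the codecell of $\alpha_T$ containing $X$ has probability at least $4v_0$. There are at most $K^n$ codecells, so $\Pr(\mathcal E)\ge3/4$. Two fixed points agree on $T$ with probability at most $a^n$. Thus every measurable set $A$ of pairs satisfies
$$\Pr(\mathcal E,\ (X,Y)\in A)\le\frac1{4v_0}\iint_Aa^n.$$
The right side is at most $1/4$ for $A=\{v\le v_0\}$, and also for $A=\{a^n\le v_0\omega(v)\}$. With probability at least $1/4$, the pair $(X,Y)$ therefore satisfies
$$a\ge\frac1{32K},\qquad v^\gamma a^n\ge\frac{v_0}{2I}.$$

Given $T$ and such a pair, the remaining descriptions in $S$ agree with probability at least
$$(a-k/M)^{k-n}\ge a^{k-n}(1-32kK/M)^k\ge a^{k-n}e^{-64k^2K/M}.$$
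Since $v^2a^{k-n}=(v^\gamma a^n)^{(k-n)/n}$, inequality (3) gives
$$D\ge\frac{e^{-64k^2K/M}}{64\bar p^2}\left(\frac{v_0}{2I}\right)^{(k-n)/n}. \tag{4}$$

There are three cases, in which $c>0$ is an absolute constant.

- If $k=3n+1$, then $I\le2n+1$. The last factor in (4) is at least $cK^{-2n-1}/k^2$.
- If $k=3n-1$, then $I\le(2n-1)v_0^{-1/(2n-1)}$. The last factor is at least $cK^{-2n}/k^2$.
- If $k=3n$, then $I=\ln(16K^n)$. The last factor is at least $cK^{-2n}/(kR)^2$.

Each case gives the stated bound. ■

When the codecells of every description are convex, $k$ descriptions distinguish at most $k(K-1)+1$ intervals [4, Example 1]. For fixed $k$, the best such code has distortion of order $K^{-2}$. In the range of Theorem 1, convex codecells therefore achieve the optimal high-resolution exponent exactly when $k\le3$.

The following example shows that the power of $R$ in Theorem 1 cannot be reduced for $k=3$.

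*Example 1:* Let $X$ be uniform on $[0,1]$. Take $k=3$, $t=2^\ell$, and $R=\ell t$, so that $K=t^t$. Identify the first $t+1$ base-$t$ digits of $X$ with a vector in $\mathbb F_t^{t+1}$. A line through the origin has *level* $i$ if its nonzero vectors begin with exactly $t-i$ zeros. There are $t^i$ lines of level $i$.

For each description, independently choose a uniform level in $\{1,\dots,t\}$ and a uniform line of that level. Send the digit vector modulo the line, which takes $R$ bits. Two different lines determine the vector. With probability $t^{-3}t^{-2i}$, all three received descriptions use the same line of level $i$. The first $t-i$ digits are then known, so the squared error is at most $t^{2i}K^{-2}$. Summing over $i$ and adding the granular error shows that, for every $M\ge3$,
$$D^\star(M,3,R)\le2t^{-2}K^{-2}\le2K^{-2}(\log_2R)^2/R^2.\qquad\square$$

### B. Collisions of Three Points

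The remainder of the paper takes $R=1$. Many pairs of points can share one codecell, so pairwise collision probabilities alone do not determine the distortion. For binary descriptions, the following lemma controls this overlap.

*Lemma 1:* For all $x,y,z$,
$$g(x,y,z)^2\le g(x,y)g(x,z)g(y,z). \tag{5}$$
Further, there are numbers $\zeta_k\to0$ with the following property. If $k$ is sufficiently large, $M\ge k^2$, and both $a(x,y)$ and $a(x,z)$ are at most $1/2+k^{-1/2}$, then
$$g(x,y,z)\le\sqrt{g(x,y)g(x,z)}\left[g(y,z)+\zeta_k\sqrt{g(y,z)}+2^{-k/2}\right]. \tag{6}$$

*Proof:* Let $n_0$ count the descriptions on which all three points agree. Let $n_1,n_2,n_3$ count those on which $z$, $y$, and $x$, respectively, differ from the other two points. The descriptions are binary, so these four numbers sum to $M$. Assume $n_0\ge k$, since otherwise $g(x,y,z)=0$. For $b=n_0-i>0$,
$$(b+n_1)(b+n_2)(b+n_3)\ge b^2(b+n_1+n_2+n_3)=b^2(M-i).$$
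Dividing by $(M-i)^3$ and multiplying over $0\le i<k$ proves (5).

For (6), put $d=n_1+n_2$ and $t=kd/M$. The hypothesis on $a$ gives
$$\varrho:=\frac{g(x,y,z)}{\sqrt{g(x,y)g(x,z)}}=\prod_{i=0}^{k-1}\prod_{j=1}^2\left(1-\frac{n_j}{n_0+n_j-i}\right)^{1/2}\le\exp\left(-\frac t{1+2k^{-1/2}}\right).$$
The points $y$ and $z$ differ in exactly $d$ descriptions. If $d>M/2$, then (5) and (1) give $\varrho\le2^{-k/2}$. Otherwise, use $g(y,z)\ge(1-d/(M-k))^k$ and consider two cases.

- If $t\ge k^{1/4}$, then for large $k$ we have $g(y,z)\ge e^{-3t/2}$. Hence $\varrho\le e^{-t/8}\sqrt{g(y,z)}$.
- If $t<k^{1/4}$, then $\varrho\le e^{-t+o(1)}$ and $g(y,z)\ge e^{-t-o(1)}$, uniformly in $t$ and $M$. Hence $\varrho\le g(y,z)+o(1)\sqrt{g(y,z)}$.

Together these cases give (6). ■

To pass from collisions to distortion, we use test functions with zero conditional mean, following Weinstein and Weiss [13]. Given a bounded antisymmetric function $\Omega$, let
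$$\varphi=\int\Omega(X,y)\,1\{\alpha_S(y)=\alpha_S(X)\}\,\mu(dy).$$
Antisymmetry gives $E[\varphi\mid S,\alpha_S(X)]=0$. Also, for any bounded function $V(S,x)$,
$$2E[V(S,X)\varphi]=E\iint\bigl(V(S,x)-V(S,y)\bigr)\Omega(x,y)1\{\alpha_S(x)=\alpha_S(y)\}, \tag{7}$$
$$E\varphi^2=\iiint\Omega(x,y)\Omega(x,z)g(x,y,z). \tag{8}$$
Below, $1/\sqrt g$ means zero where $g=0$. It is bounded because $g$ takes finitely many values.

*Lemma 2:* Let $h=\iint\sqrt{g(x,y)}$. Let $\kappa\ge0$ be bounded and symmetric, and suppose that $\int\kappa(x,y)^2\mu(dx)\le Q$ for all $y$. Then
$$\left(\iint u\kappa\sqrt g\right)^2\le4QhD,\qquad h^2\le128\bar p^2D.$$

*Proof:* Take $\Omega=\operatorname{sgn}(x-y)\kappa/\sqrt g$. By (7),
$$2E[(X-\hat X)\varphi]=\iint u\kappa\sqrt g.$$
By (8), (5), and Cauchy–Schwarz in $x$, we have $E\varphi^2\le Qh$. A second application of Cauchy–Schwarz gives the first claim.

For the second, take $\kappa=1\{u\ge t\}/u$ with $t=h/(4\bar p)$. Then $Q=2\bar p/t$ is valid, and
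$$\iint u\kappa\sqrt g\ge h-2\bar pt=h/2.$$
Substituting into the first claim finishes the proof. ■

### C. The Implications for Arbitrary Codes

Let $\delta=2^{-k/3}$.

*Theorem 2:* If $k\to\infty$ and $M/k^2\to\infty$, then
$$\liminf\delta^{-2}D^\star(M,k,1)\ge C_H$$
for every compact interval $H\subseteq\mathcal X$.

*Proof:* Consider a sequence of codes with optimal decoders for which $D/\delta^2\to c<\infty$. It suffices to show that $C_H\le c$.

Fix $\eta\in(0,1)$ and a number $L$ of bins. Constants in $O(\cdot)$ depend only on $\mu$ and $c$. Until Step 4, limits are taken as $k\to\infty$ with $L$ and $\eta$ fixed. Write $P_i=\mu(H_i)$, and let $\langle\cdot\rangle_{ij}$ denote the $\mu\times\mu$ average over $H_i\times H_j$. With $f=\delta^{-3/2}\sqrt g$, Lemma 2 gives
$$h=O(\delta),\qquad\iint u\kappa f=O(\sqrt Q). \tag{9}$$

*Step 1: The kernel.* Write the description bits as $\pm1$, and define
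$$s(x,y)=2a(x,y)-1=\frac1M\sum_m\alpha_m(x)\alpha_m(y),\qquad\Psi^{(k)}_{ij}=k\langle s\rangle_{ij}.$$
The matrix $\Psi^{(k)}$ is a Gram matrix, so it is positive semidefinite. By (1),
$$f\ge F(s),\qquad F(s):=(1+s-2k/M)_+^{k/2}.$$
For $k\ge6$, Jensen's and Hölder's inequalities give
$$F(\langle s\rangle_{ii})\le\langle f^{2/k}\rangle_{ii}^{k/2}\le\langle Luf\rangle_{ii}\left\langle(Lu)^{-2/(k-2)}\right\rangle_{ii}^{(k-2)/2}\le\langle Luf\rangle_{ii}\left\langle(Lu)^{-1/2}\right\rangle_{ii}^2.$$
The final factor is $O(1)$ because the density is bounded above and below.

Apply (9) with $\kappa$ equal to the indicator that $x$ and $y$ share a bin, for which $Q=\bar p/L$ is valid. Each $P_i$ has order $1/L$, so
$$\sum_i\langle Luf\rangle_{ii}=O(L^{5/2}).$$
Thus the diagonal of $\Psi^{(k)}$, and hence the whole matrix, is bounded in $k$. Pass to a subsequence on which $\Psi^{(k)}\to\Psi$. Since $k^2/M\to0$, we have $F(\langle s\rangle_{ij})\to e^{\Psi_{ij}/2}$. Therefore
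$$\sum_ie^{\Psi_{ii}/2}=O(L^{5/2}). \tag{10}$$

Let $G=\{(x,y):a(x,y)\le1/2+k^{-1/2}\}$. Outside $G$, $f\ge e^{\sqrt k/2}$ for large $k$. When $|i-j|\ge2$, we have $u\ge1/L$ on $H_i\times H_j$. Equation (9) with $\kappa=1$ then shows that
$$\pi:=\langle1_{G^c}\rangle_{ij}=o(1/k).$$
The function $F$ is convex and nondecreasing, and $F(s1_G)\le f1_G+1_{G^c}$. Consequently,
$$\langle f1_G\rangle_{ij}\ge F(\langle s\rangle_{ij}-\pi)-\pi=e^{\Psi_{ij}/2}+o(1),\qquad|i-j|\ge2. \tag{11}$$

*Step 2: The codecell probabilities.* Let $Z_{ij}=\iint_{H_i\times H_j}g$. Since $Z_{ii}\le h=O(\delta)$, a further subsequence satisfies
$$Z_{ii}/(\delta P_i)\to w_i\ge0\qquad\text{for all }i.$$

For $i\ne j$, split $Z_{ij}$ at $u=\delta^{2/3}$. The closer pairs have measure $O(\delta^{4/3})$, since both points lie near a bin boundary. For the other pairs, use $g\le\sqrt g$ and apply (9) with $\kappa=1\{u\ge\delta^{2/3}\}/u$. They contribute $O(\delta^{7/6})$. Hence
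$$Z_{ij}=o(\delta),\qquad i\ne j. \tag{12}$$

Let $\tilde X$ be the conditional mean of $X$ given $S$, $\alpha_S(X)$, and the bin of $X$. Then
$$D=E(X-\tilde X)^2+E(\tilde X-\hat X)^2.$$
Let $\bar p_i$ be the largest density value on $H_i$. A subset of $H_i$ with probability $m$ contributes at least $m^3/(12\bar p_i^2)$ to the squared error about any point.

Given $X\in H_i$, the intersection of its codecell with $H_i$ has expected probability $Z_{ii}/P_i$. Jensen's inequality therefore gives
$$\liminf\delta^{-2}E(X-\tilde X)^2\ge\Lambda,\qquad\Lambda:=\sum_i\frac{P_iw_i^2}{12\bar p_i^2}. \tag{13}$$

*Step 3: The collision error.* Define
$$w_i'=w_i+\eta,\qquad\Delta_{ij}=\frac{(|i-j|-1)_+}L,\qquad\kappa_{ij}=\frac{\Delta_{ij}e^{\Psi_{ij}/2}}{w_i'+w_j'}.$$
On $H_i\times H_j$, take
$$\Omega=\delta^{1/2}\operatorname{sgn}(x-y)\,\kappa_{ij}1_G/\sqrt g.$$
The value $\tilde X$ lies in the bin of $X$, and $\Delta_{ij}$ is the distance between bins $i$ and $j$. Thus (7) and (11) give
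$$2E[(\tilde X-\hat X)\varphi]\ge\delta^2\Bigl(\sum_{i,j}P_iP_j\Delta_{ij}\kappa_{ij}e^{\Psi_{ij}/2}+o(1)\Bigr).$$

Next insert (6) into (8). The last two terms of (6) contribute $o(\delta^2)$, because $\zeta_kh+2^{-k/2}=o(\delta)$. Using (12) and the symmetry of $\kappa$,
$$\begin{aligned}E\varphi^2&\le\delta\sum_{i,j,l}P_i\kappa_{ij}\kappa_{il}Z_{jl}+o(\delta^2)\\&\le\delta^2\Bigl(\frac12\sum_{i,j}P_iP_j\kappa_{ij}^2(w_i'+w_j')+o(1)\Bigr).\end{aligned}$$
Now $E(\tilde X-\hat X)^2\ge2E[(\tilde X-\hat X)\varphi]-E\varphi^2$. Together with (13), this yields
$$c\ge\Lambda+\Phi,\qquad\Phi:=\frac12\sum_{i,j}\frac{P_iP_j\Delta_{ij}^2e^{\Psi_{ij}}}{w_i'+w_j'}. \tag{14}$$

*Step 4: A design pair.* The sum $\Phi$ does not control the part of (2) near the diagonal, so we modify $\Psi$. Put $\theta=\eta^2$, and call bin $i$ *bad* if $e^{\Psi_{ii}}>L^{3+\theta}$. By (10), the bad bins have total probability $O(L^{-\theta/2})$. Let $\Psi'$ be $(1-\theta)\Psi$ with the rows and columns of bad bins set to zero. Then $(w',\Psi')$ is a design pair.

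By uniform continuity and positivity of the density, and because $\Lambda\le c$, the first term of $J_H(w',\Psi')$ is at most $\Lambda+O(\eta)+o_L(1)$. Here $o_L(1)\to0$ as $L\to\infty$ with $\eta$ fixed. The second term has three parts.

- Pairs involving a bad bin contribute $O(\eta^{-1}L^{-\theta/2})$.
- Other pairs with $|i-j|\le1+1/\eta$ have total measure $O(1/(\eta L))$ and satisfy $u=O(1/(\eta L))$. Positive semidefiniteness gives $e^{\Psi'_{ij}}\le L^{(3+\theta)(1-\theta)}\le L^{3-2\theta}$. These pairs contribute $O(\eta^{-4}L^{-2\theta})$.
- All remaining pairs satisfy $u\le(1+2\eta)\Delta_{ij}$. By convexity, $e^{\Psi'_{ij}}\le e^{\Psi_{ij}}+\theta$. They contribute at most $(1+2\eta)^2\Phi+O(\eta)$.

By (14), it follows that $C_H\le c+O(\eta)+o_L(1)$. Letting $L\to\infty$ and then $\eta\to0$ completes the proof. ■

## IV. Optimal Code Design

The design algorithm begins by choosing $H$ and a design pair that nearly minimizes (2). This step is done once for the source. Given $k$ and $M$, it then builds a partition, labels, and a decoder. In this section, probabilities refer to the original source.

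*The partition.* Divide each bin $H_i$ into $\lceil\Pr(X\in H_i)/(\delta w_i)\rceil$ intervals of equal probability. Call these the *inner cells*. Set
$$\tau=\left(E[(1+|X|)^7;\ X\notin H]\right)^{1/3}.$$
If $\tau=0$, no other cells are needed.

Otherwise let $A_0=[-1,1]$ and $A_j=\{x:2^{j-1}<|x|\le2^j\}$ for $j\ge1$. Put $N_j=\lfloor\tau\delta^{-1}2^{-5j/2}\rfloor$, and let $j^\star$ be the largest $j$ with $N_j\ge1$. For each $j\le j^\star$, cut $[-2^j,2^j]$ into $N_j$ equal intervals and intersect them with $A_j\setminus H$. The resulting sets of positive probability are the *outer cells*. For large $k$, $H\subseteq[-2^{j^\star},2^{j^\star}]$. There are $O(2^{k/3})$ cells in all.

*The labels.* Independently for each description, draw $\xi$ uniformly from $\{-1,1\}^L$ and form the bias vector
$$b=k^{-1/2}\Psi^{1/2}\xi.$$
For large $k$, its entries lie in $[-1,1]$. Given $b$, assign independent $\pm1$ bits to the cells. The bit has mean $b_i$ for an inner cell in $H_i$ and mean zero for an outer cell. Points in no cell receive a fixed label.

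*The decoder.* Reproduce the centroid of the union of the cells whose labels match the received bits. Reproduce zero if there are none.

*Theorem 3:* Let $p$ satisfy the assumptions of Section II. Then $0<C(p)<\infty$. As $k\to\infty$ with $M/k^2\to\infty$,
$$D^\star(M,k,1)=\bigl(C(p)+o(1)\bigr)2^{-2k/3}.$$
For every $\epsilon>0$, there are an interval $H$ and a design pair, independent of $k$ and $M$, for which the construction has distortion at most $(1+\epsilon)D^\star(M,k,1)$ for all large $k$ in this limit. Given the cell probabilities and centroids, the labels can be chosen deterministically with a number of arithmetic operations polynomial in $M$ and the number of cells.

*Proof:* Let cell $r$ have probability $m_r$ and centroid $c_r$. The distortion on the cells is the sum of the error within cells and the error between the centroids of colliding cells. A set $\mathcal C$ of cells with the same received bits contributes
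$$\frac{\sum_{r,t\in\mathcal C}m_rm_t(c_r-c_t)^2}{2\sum_{r\in\mathcal C}m_r}$$
to the latter. After averaging over $S$, the error between centroids is therefore at most
$$U=\frac12\sum_{r\ne t}\frac{m_rm_t(c_r-c_t)^2}{m_r+m_t}\,g_{rt}, \tag{15}$$
where $g_{rt}$ is the probability that cells $r$ and $t$ collide.

An inner cell at $x$ has probability $(1+o(1))\delta w(x)$ and length $(1+o(1))\delta w(x)/p(x)$, uniformly on $H$. The error within inner cells is thus $(1+o(1))\delta^2$ times the first term of (2).

Distinct inner cells in bins $i$ and $j$ agree on one description with probability $(1+\Psi_{ij}/k)/2$. The descriptions are drawn independently, so the mean of $g_{rt}$ over the labels is
$$2^{-k}(1+\Psi_{ij}/k)^k\le\delta^3e^{\Psi_{ij}}.$$
By convergence of Riemann sums, pairs of inner cells contribute to $EU$ at most $(1+o(1))\delta^2$ times the second term of (2).

When $\tau>0$, three terms remain. The constants in the $O(\tau\delta^2)$ bounds below depend only on $p$.

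- An outer cell in $A_j$ has diameter at most $4\delta\tau^{-1}2^{7j/2}$. The error within outer cells is therefore
$$O\bigl(\delta^2\tau^{-2}E[(1+|X|)^7;X\notin H]\bigr)=O(\tau\delta^2).$$
- A pair involving an outer cell has mean collision probability $\delta^3$. Since $m_r/(m_r+m_t)\le1$, such pairs contribute to $EU$ at most
$$\delta^3\sum_jN_j(2\cdot4^j+2EX^2)=O(\tau\delta^2).$$
- Every reproduction has magnitude at most $2^{j^\star}$. Points in no cell contribute at most
$$4E[X^2;|X|>2^{j^\star}]\le4\cdot2^{-5j^\star}E[|X|^7;|X|>2^{j^\star}]=o(\delta^2).$$

Any labeling with $U\le EU$ thus has distortion at most $\delta^2(J_H(w,\Psi)+O(\tau)+o(1))$. Taking the infimum over design pairs and applying Theorem 2 gives
$$C_H\le\liminf\delta^{-2}D^\star\le\limsup\delta^{-2}D^\star\le C_H+O(\tau). \tag{16}$$
As $H$ exhausts $\mathcal X$, $\tau\to0$. Hence the limit exists, is finite, and equals $C(p)$.

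For positivity, normalize the source on $H$ as in Section III, and put $\bar w=\int w\,d\mu$. The first term of (2) is at least $\bar w^2/(12\bar p^2)$. Positive semidefiniteness gives $\iint\psi\,d\mu\,d\mu\ge0$, so Jensen's inequality bounds the second term below by
$$\frac1{4\bar w}\exp\left(2\iint\ln|x-y|\,d\mu\,d\mu\right). \tag{17}$$
The sum is bounded away from zero, so $C(p)>0$. Choosing $H$ large and the design pair nearly optimal now gives the factor $1+\epsilon$.

Finally, the method of conditional expectations finds a labeling with $U\le EU$. Treat the descriptions in order. For each, first fix $\xi$, which has $2^L$ possible values, and then fix the bits one at a time. By (1), each term of (15) depends only on the number of agreements between two labels. At every stage, that number is a known integer plus a Bernoulli variable plus an independent binomial variable. Each conditional expectation therefore takes polynomially many operations, and $L$ is constant. ■

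The biases in this construction are only of order $k^{-1/2}$. The following example shows that they nevertheless change the leading term.

*Example 2:* Let $X$ be uniform on $H=[0,1]$, so that $C(p)=C_H$ by (16). Each bound below uses
$$\min_{t>0}\left(\frac{t^2}{12}+\frac At\right)=\frac{(6A)^{2/3}}4.$$
Since $\iint\ln|x-y|\,dx\,dy=-3/2$, bound (17) gives $A=e^{-3}/4$, and hence $C(p)>0.044$.

For an upper bound, use the classical Chebyshev expansion
$$-2\ln(4|x-y|)=\sum_{n\ge1}\frac4n\,T_n(2x-1)T_n(2y-1).$$
It shows that the averages of this kernel over pairs of bins form a positive semidefinite matrix. With that matrix as $\Psi$, the function $(x-y)^2e^{\psi(x,y)}$ tends to $1/16$ off the diagonal as $L\to\infty$. The convergence is bounded, because the geometric mean of $|x-y|$ over two bins is at least a fixed fraction of its maximum. Taking $w$ constant gives $A=1/64$. Thus
$$0.044<C(p)<0.052.$$

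Now restrict (2) to $\Psi=0$, which corresponds to labels made of independent fair bits. Let $q(x)=\int_0^1(x-y)^2dy$, so that $\int q=1/6$ and $\|q\|_2^2=1/30$. Two applications of Cauchy–Schwarz bound the second term of (2) below by
$$\frac{(1/6)^2}{4\int wq}\ge\frac{\sqrt{30}}{144\|w\|_2}.$$
The first term is $\|w\|_2^2/12$, so $J_H(w,0)>0.093$ for every $w$. Optimizing the kernel therefore lowers the value of (2) by more than 2.5 dB beyond any choice of codecell probabilities alone. □

## V. Conclusions

For the sources of Section II and a uniformly random set of $k$ received one-bit descriptions, globally optimal scalar quantizer design reduces to convex programming as $k\to\infty$ with $M/k^2\to\infty$. The program chooses the codecell probabilities and the covariance of small biases in the labels, and no other code improves on the resulting leading term. For fixed $k\ge2$ and $M\ge64k2^R$, the optimal high-resolution exponent is $\lceil2k/3\rceil$. The leading constant is not determined here for $R>1$, for $M=O(k^2)$, or for a random number of received descriptions.
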